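# A short convergence proof for the proximal ADMM with block anti-upper triangular constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Su and Huang (2026) established the global convergence of the proximal ADMM for nonconvex multiblock problems with block anti-upper triangular constraints. We give a short, self-contained proof. The squared steps are summed over a window of iterations before the triangular system for the multipliers is solved. This yields one inequality for the augmented Lagrangian, from which boundedness, stationarity and finite length follow without a merit function. The proof works under a weaker parameter condition and drops one of the original hypotheses. Some constants in the original statement are misprinted. We use the values that the original argument requires, and we show by examples that the printed ones allow divergence.

## 1. Introduction

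We study the alternating direction method of multipliers (ADMM), with proximal terms, for the problem

$$
\min_x\ f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^{n-j+1}A_{j,i}x_i=b_j,\quad j=1,\dots,m. \tag{1}
$$

Here $m\le n$, the blocks $x_i$ lie in finite-dimensional Euclidean spaces, the $A_{j,i}$ are linear, and the $f_i$ may be nonconvex. We call $A_{j,n-j+1}$ the *pivot* of row $j$. The following instances are among those of Deng, Su and Huang (2026), cited below as [DSH].

**Example 1: Consensus.** The constraints are $x_i=x_1$ for $i=n,\dots,2$.

**Example 2: Regression with two regularizers.** The constraints are $Hx_1=x_3$ and $Hx_1=x_2$.

Analyses of nonconvex ADMM usually assume that the range of the last block column contains the ranges of all the others. This fails in both examples. The main theorem of [DSH], their Theorem 3, asks for such an inclusion only within each row. We reprove that theorem, together with their Theorems 1 and 2, on which it rests. Their separate results for strongly convex problems are not treated here.

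### 1.1. Related works

**Convergence through a merit function.** The standard analysis adds a memory term to the augmented Lagrangian so that the sum decreases at every step (Boţ & Nguyen, 2020; Yashtini, 2021; 2022). It then applies the Kurdyka–Łojasiewicz (KL) argument, as in Bolte et al. (2014). For chains of constraints, Li & Yuan (2025) bound the multipliers recursively and choose the penalties one after another, also with a merit function.

The only proof for (1) that we know is that of [DSH], which follows this pattern. It uses seven auxiliary lemmas and four families of constants, solves the multiplier recursion twice with explicit coefficients, and refers to Yashtini (2022) for the KL step. Our one-step facts (10)–(13), and the passage to the limit in the subproblems, are standard in this literature.

**Convergence through sums over time.** Comparing norms of whole sequences is the small-gain idea of Zames (1966), used in optimization by Nedić et al. (2017). Applying a Łojasiewicz inequality to the tail of a dissipation integral is a device from parabolic equations (Feireisl & Simondon, 2000), and our last step is a discrete version of it. We also borrow the telescoping of squared multiplier norms from Hong (2016) and Gonçalves et al. (2017), who apply it to monotone merit functions.

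### 1.2. Contributions

- We derive all three theorems, including the KL step, from the single inequality (8). No monotone sequence of function values is constructed.
- We replace the parameter conditions by one weaker condition on an $m\times m$ matrix. Condition A(4)(iii) of [DSH] is not needed, and the KL property is needed only for the augmented Lagrangian.
- We show that the printed constants must be amended, and that our threshold is sharp on a family of examples.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $\|v\|_M^2=\langle v,Mv\rangle$, $\Delta u^k=u^k-u^{k-1}$ and

$$j'=n-j+1 .$$

Thus $A_{j,j'}$ is the pivot of row $j$, and we set $A_{j,i}=0$ for $i>j'$. The full constraint operator is $A$, and $A_i$ is its $i$-th block column. Vector inequalities are entrywise. The letter $C$ denotes positive constants independent of the iteration index.

The limiting subdifferential $\partial$ has the following basic properties (Rockafellar & Wets, 1998, Chapters 8 and 10). It contains $0$ at a minimizer, and $\partial(g+h)=\partial g+\nabla h$ for $h\in C^1$. For a separable sum it is the product of the subdifferentials of the summands. Finally, $d^k\in\partial g(w^k)$ and $(w^k,d^k,g(w^k))\to(w,d,g(w))$ imply $d\in\partial g(w)$.

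As in [DSH], a function $\Phi$ has the *KL property on a set* $\Omega$ if the following holds for every $w^*\in\Omega$. There are $\varepsilon,\eta>0$ and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and a continuous derivative $\psi'>0$ on $(0,\eta)$, such that

$$\psi'\big(\Phi(w)-\Phi(w^*)\big)\operatorname{dist}(0,\partial\Phi(w))\ge1$$

whenever $\operatorname{dist}(w,\Omega)<\varepsilon$ and $0<\Phi(w)-\Phi(w^*)<\eta$.

### 1.4. Organization

Section 2 states the algorithm and the results, and Appendix A contains their complete proofs. Section 3 explains the amendments to the constants and is not used in those proofs. Section 4 concludes.

## 2. The proximal ADMM with block anti-upper triangular constraints

Given penalties $\beta_j>0$, let $\beta=\operatorname{diag}(\beta_1I,\dots,\beta_mI)$. The augmented Lagrangian is

$$
\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac12\|Ax-b\|_\beta^2. \tag{2}
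$$

**Algorithm 1 (proximal ADMM).** Choose $(x^0,\lambda^0)$ and symmetric operators $Q_i^k\succeq0$. For $k=1,2,\dots$:

1. For $i=1,\dots,n$ in turn, ignoring terms that do not involve $x_i$, pick
$$x_i^k\in\arg\min_{x_i}\ \mathcal L(x^k_{<i},x_i,x^{k-1}_{>i},\lambda^{k-1})+\tfrac12\|x_i-x_i^{k-1}\|_{Q_i^k}^2 .$$
2. Set $\lambda^k=\lambda^{k-1}+\beta(Ax^k-b)$.

We put $z^k=(x^k,\lambda^k)$ and $\mathcal L_k=\mathcal L(z^k)$, which is finite for $k\ge1$.

### 2.1. Convergence analysis in the nonconvex setting

Let $W_{i,l}=A_i^{\mathrm T}\beta A_l$ and $\sigma_j=\min_{\|v\|=1}\|A_{j,j'}v\|$. Throughout, $0\le q_i^-\le q_i<\infty$ are numbers with $q_i^-I\preceq Q_i^k\preceq q_iI$ for all $k$.

The next constants serve only to state the hypothesis of [DSH]. Let $c_A,d_A,\bar\beta_p\ge0$ be any numbers with

$$
c_A\sigma_j\ge1\ \ (j\in[m]),\qquad d_A\ge\|A_{p,j'}\|,\quad \bar\beta_pd_A^2\ge\|W_{j',p'}\|\ \ (p<j\le m). \tag{3}
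$$

These are the bounds invoked in the proof of their Lemma 6. Put $c_{p,p}=1$ and $c_{p,j}=c_Ad_A\sum_{l=p}^{j-1}c_{p,l}$ for $j>p$. For $\nu\in\{0,1\}$, define

$$
\theta_{\nu,p'}=\sum_{j=p}^m\frac{2j}{\beta_j}\,g_{\nu,j,p}^2,\qquad
g_{\nu,j,p}=c_A\Big(c_{p,j}(q_{p'}+\nu L_{p'})+\bar\beta_pd_A^2\sum_{l=p+1}^jc_{l,j}\Big), \tag{4}
$$

where the $L_i$ are the Lipschitz constants in A(1) below.

**Assumption 1.**

- **A(1)** For $i\le n-m$, $f_i$ is proper, lower semicontinuous and coercive. For $i>n-m$, $f_i$ is bounded below and has an $L_i$-Lipschitz gradient.
- **A(2)** The system $Ax=b$ is solvable, and $\operatorname{range}A_{j,i}\subseteq\operatorname{range}A_{j,j'}$ for all $i,j$.
- **A(3)** Every pivot is injective, that is, $\sigma_j>0$.
- **A(4)** We have $q_i^->0$ for $i\le n-m$, and for some $r>1$,
$$\tfrac12\beta_p\sigma_p^2+q_{p'}^--L_{p'}>r(\theta_{0,p'}+\theta_{1,p'}),\qquad p\in[m]. \tag{5}$$

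This is Assumption 1 of [DSH], with the amendments listed in Section 3 and without their condition A(4)(iii).

The proof uses less than A(4). Define the descent coefficients

$$h_i=\tfrac12q_i^-\quad(i\le n-m),\qquad h_{j'}=q_{j'}^-+\tfrac12(\beta_j\sigma_j^2-L_{j'})\quad(j\in[m]).$$

Define two lower triangular $m\times m$ matrices by

$$
S_{jj}=\sigma_j,\quad S_{jp}=-\|A_{p,j'}\|,\qquad E_{jj}=L_{j'}+2q_{j'},\quad E_{jp}=2\|W_{j',p'}\|\qquad(p<j). \tag{6}
$$

Forward substitution shows that $S^{-1}$ has nonnegative entries. Let $G=S^{-1}E$.

- **A(4′)** All $h_i$ are positive, and for some $\rho\in(0,1)$,
$$\sum_{j=1}^m\frac{(Gv)_j^2}{\beta_j}\le\rho\sum_{j=1}^m h_{j'}v_j^2\qquad\text{for all }v\in\mathbb R^m. \tag{7}$$

**Lemma 1.** *Under A(1)–A(3), condition A(4) implies A(4′). If $q_i^->0$ for $i\le n-m$, then both hold for $\beta_j=\tau^j$ with $\tau$ large enough.*

#### 2.1.1. Global convergence

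The statements below assume A(1)–A(3) and A(4′). By Lemma 1, they hold in particular under Assumption 1. We measure the primal and dual steps by

$$P_k=\sum_{i=1}^nh_i\|\Delta x_i^k\|^2,\qquad D_k=\|\Delta\lambda^k\|_{\beta^{-1}}^2,\qquad s_k=\sqrt{P_k+D_k}.$$

Note that $s_k$ is a fixed norm of $\Delta z^k$.

A dual step depends on two consecutive primal steps, which is why a step-by-step analysis needs a memory term. After summation over a window, the shift in time costs only a boundary term.

**Lemma 2 (Window inequality).** *With $a=(1-\rho)/2$,*

$$
a\sum_{t=k}^Ks_t^2\le\mathcal L_k-\mathcal L_K+s_k^2\qquad(1\le k\le K). \tag{8}
$$

The size of the parameters plays no role after this lemma.

**Theorem 1 (Boundedness).** *The sequences $\{z^k\}$ and $\{f(x^k)\}_{k\ge1}$ are bounded, and $\sum_ks_k^2<\infty$.*

**Theorem 2 (Limit points).** *The set $\Pi$ of limit points of $\{z^k\}$ is nonempty and compact, and $\operatorname{dist}(z^k,\Pi)\to0$. Every $z^*=(x^*,\lambda^*)\in\Pi$ satisfies $\mathcal L_k\to\mathcal L(z^*)$ and is stationary:*

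$$
-A_i^{\mathrm T}\lambda^*\in\partial f_i(x_i^*)\quad(i\in[n]),\qquad Ax^*=b. \tag{9}
$$

*In particular, $0\in\partial\mathcal L(z^*)$.*

To include the KL hypothesis of [DSH], let

$$\mathcal R(x,\lambda,\tilde x)=\mathcal L(x,\lambda)+\sum_{i>n-m}\omega_i\|x_i-\tilde x_i\|^2,\qquad\Gamma=\{(x,\lambda,x):(x,\lambda)\in\Pi\}.$$

They take $\omega_i=r\theta_{0,i}$. Here the weights are arbitrary.

**Theorem 3 (Global convergence).** *Suppose that $\mathcal R$ has the KL property on $\Gamma$, or that $\mathcal L$ has it on $\Pi$. Then*

$$\sum_{k\ge1}\big(\|\Delta x^k\|+\|\Delta\lambda^k\|\big)<\infty,$$

*and $z^k$ converges to a point satisfying (9).*

## 3. Examples concerning the constants

Read literally, Theorems 1 and 3 of [DSH] are false. Table 1 lists our amendments. For each of them, the printed version admits a run that does not converge. Remark 1 in Appendix A.2 shows that our proof also covers any other choice of constants that makes their multiplier estimate valid.

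*Table 1. Amendments to Assumption 1 of [DSH].*

| Item | As printed | Used here | Reason |
|---|---|---|---|
| $\bar\beta_p$ | $\max_{l<p}\beta_l$, with $\bar\beta_1=0$ | (3), e.g. $\max_{l\le p}\beta_l$ | Example 3 |
| $r$ | $r<1$ | $r>1$, as in their Lemma 6 | Example 3 |
| Term $j=p$ of (4) | Lacks $c_A^2$, and lacks the factor $2$ if $p=m$ | As in the display before their (25) | Example 4 |
| $c_A$ | An inverse eigenvalue, $\max_j\sigma_j^{-2}$ | (3), e.g. $\max_j\sigma_j^{-1}$ | Example 4 |
| $d_A^2$ | $\max_j\sum_i\lVert A_{j,i}^{\mathrm T}A_{j,j'}\rVert$ | (3), e.g. $\lVert A\rVert^2$ | Example 5 |
| $q_i^-$ | $\inf_k\lVert Q_i^k\rVert$ | A lower bound on the spectrum | See below |
| Solvability of $Ax=b$ | Tacit | Explicit | Required by (9) |

For $q_i^-$, give $x_1$ an extra coordinate $\xi$ on which $A$ and $Q_1^k$ vanish, and add $(\xi^2-1)^2$ to $f_1$. Algorithm 1 then permits $\xi^k=(-1)^k$.

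The other examples use a spectral radius argument, in the spirit of Chen et al. (2016). Let $b=0\in\mathbb R^2$ and let the pivots be invertible. For the last $m$ blocks, take $f_i=0$ and $Q_i^k=Q_i$. Put

$$B_i=\beta^{1/2}A_i,\qquad M_i=I-B_i(B_i^{\mathrm T}B_i+Q_i)^{-1}B_i^{\mathrm T},\qquad M=M_n\cdots M_{n-m+1}.$$

**Proposition 1.** *Suppose $\|M\|>1/3$. Then one can place scalar blocks before these $m$ blocks, with arbitrarily short columns, $f_i=\epsilon x_i^2$ and $Q_i=\epsilon>0$, so that some run of Algorithm 1 tends to infinity.*

*Proof.* First let $\epsilon=0$. Choose a unit vector $w$ with $\|Mw\|>1/3$. Take equally spaced unit vectors $w_1,\dots,w_N$ on an arc from $w_1=-Mw/\|Mw\|$ to $w_N=w$. Take nonzero columns $B_i\perp w_i$, so that $M_i=w_iw_i^{\mathrm T}$ for $i\le N=n-m$. Then

$$M_n\cdots M_1w_1=\gamma w_1,\qquad \gamma=-\|Mw\|\prod_{i<N}\langle w_i,w_{i+1}\rangle ,$$

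and $\gamma<-1/3$ for large $N$.

Updating block $i$ multiplies $\beta^{-1/2}\lambda+\beta^{1/2}Ax$ by $M_i$. Hence $y^k=\beta^{-1/2}\lambda^k$ satisfies $y^{k+1}=M_n\cdots M_1(2y^k-y^{k-1})$. The polynomial $\zeta^2-2\gamma\zeta+\gamma$ is negative at $-1$, so it has a root $\zeta<-1$. Starting from $y^0=w_1$ and $\beta^{1/2}Ax^0=(1-\zeta^{-1})w_1$ gives $y^k=\zeta^kw_1$. The linear map $z^{k-1}\mapsto z^k$ therefore has spectral radius greater than $1$. By continuity, this persists for small $\epsilon>0$. ∎

In the following examples $\mathcal R$ is a polynomial and the divergent run has no limit points, so the KL hypothesis holds. We compute with $L_i=0$. The strict inequalities persist for small $L_i>0$, and A(4)(iii) of [DSH] then holds as well.

**Example 3.** Take $m=2$, $\beta_1=\beta_2=1$, $A_{n-1}=(1,1)^{\mathrm T}$, $A_n=(1,0)^{\mathrm T}$ and $Q_{n-1}=Q_n=0$. Then $\|M\|=1/\sqrt2$, so Proposition 1 applies. With $\bar\beta_1=0$, every $\theta_{\nu,i}$ vanishes, and the printed assumption holds for every $r$. With any other values of the constants, (5) still holds for small $r>0$.

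**Example 4.** Take $m=1$, $\beta_1=1$, $A_n=I_2$ and $Q_n=qI_2$. Then $\|M\|=q/(1+q)$, so divergence is possible for every $q>1/2$. Condition A(4′) reads $4q^2<q+1/2$, that is, $q<1/2$. Its threshold is therefore sharp. The printed values $\theta_{0,n}=\theta_{1,n}=q^2$ admit $q=3/4$.

Replacing $(A,\beta)$ by $(\alpha A,\alpha^{-2}\beta)$ changes neither $M$ nor the left side of (5). It makes $\theta_{\nu,n}=2\alpha^2c_A^2q^2$ arbitrarily small if $c_A$ is omitted or is taken to be $\sigma_1^{-2}=\alpha^{-2}$.

**Example 5.** Take $m=2$, $A_{n-1}=(\kappa,1)^{\mathrm T}$, $A_n=(1,0)^{\mathrm T}$, $\beta_1=1$, $\beta_2=25\kappa^2$, $Q_{n-1}=0.3\beta_2$ and $Q_n=1/3$. Then $M(1,-1)^{\mathrm T}=(0.375,-0.54)^{\mathrm T}/1.34$, so $\|M\|>0.34$. Use $c_A=\bar\beta_1=1$ and the printed value $d_A^2=\kappa+O(1)$. As $\kappa\to\infty$, the two inequalities (5) become $5/6>r(4/9+8/25)$ and $0.8>0.72r$. Both hold for $r=1.05$.

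## 4. Conclusion

The nonconvex convergence theorem of [DSH] follows from one comparison: over any window of iterations, the dual ascent is at most a fixed fraction of the primal descent, up to a boundary term. This comparison replaces the merit function, and the condition that guarantees it is the only restriction needed on the parameters.

## References

Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

Boţ, R. I. and Nguyen, D.-K. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.*, 45:682–712, 2020.

Chen, C., He, B., Ye, Y., and Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 155:57–79, 2016.

[DSH] Deng, Z., Su, Y., and Huang, W. A proximal ADMM for multiblock problems with block anti-upper triangular constraints. *ICML*, PMLR 306, 2026.

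Feireisl, E. and Simondon, F. Convergence for semilinear degenerate parabolic equations in several space dimensions. *J. Dynam. Differential Equations*, 12:647–673, 2000.

Gonçalves, M. L. N., Melo, J. G., and Monteiro, R. D. C. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850, 2017.

Hong, M. Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: algorithms, convergence, and applications. arXiv:1604.00543, 2016.

Li, B. and Yuan, Y.-X. Convergent proximal multiblock ADMM for nonconvex dynamics-constrained optimization. arXiv:2506.17405, 2025.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27:2597–2633, 2017.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

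Yashtini, M. Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka–Łojasiewicz property. *J. Optim. Theory Appl.*, 2021. arXiv:2009.04014.

Yashtini, M. Convergence and rate analysis of a proximal linearized ADMM for nonconvex nonsmooth optimization. *J. Global Optim.*, 2022. arXiv:2009.05361.

Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 11:228–238, 1966.

## A. Appendix

### A.1. Proof of Lemma 1

We have $(S^{-1})_{pp}=\sigma_p^{-1}$ and, for $j>p$,

$$(S^{-1})_{jp}=\sigma_j^{-1}\sum_{l=p}^{j-1}\|A_{l,j'}\|(S^{-1})_{lp}.$$

By (3) and induction on $j$, $(S^{-1})_{jp}\le c_Ac_{p,j}$. Hence $0\le G_{jp}\le g_{0,j,p}+g_{1,j,p}$. Apply Cauchy–Schwarz to the resulting $2j$ terms of row $j$, and then use (5), whose left side is at most $h_{p'}$:

$$\sum_j\frac{(Gv)_j^2}{\beta_j}\le\sum_p(\theta_{0,p'}+\theta_{1,p'})v_p^2\le\frac1r\sum_ph_{p'}v_p^2 .$$

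A(4) also makes every $h_i$ positive, so A(4′) holds with $\rho=1/r$.

For $\beta_j=\tau^j$ with $\tau\ge1$, take $c_A=\max_j\sigma_j^{-1}$, $d_A=\|A\|$ and $\bar\beta_p=\tau^p$. These satisfy (3), because column $p'$ vanishes below row $p$. Then $g_{\nu,p,p}=O(1)$ and $g_{\nu,j,p}=O(\tau^p)$. The right side of (5) is thus $O(\tau^{p-1})$, while the left side grows like $\tau^p$. ∎

### A.2. Proof of Lemma 2

**One iteration.** Just after block $i$ is updated, the residual is $Ax^k-b-\sum_{l>i}A_l\Delta x_l^k$. The optimality condition for that block is therefore

$$
e_i^k:=\sum_{l>i}W_{i,l}\Delta x_l^k-Q_i^k\Delta x_i^k\ \in\ \partial f_i(x_i^k)+A_i^{\mathrm T}\lambda^k\qquad(k\ge1). \tag{10}
$$

Clearly $\|e^k\|\le Cs_k$. For $i=j'$, the vector $e_{j'}^k$ involves only the blocks $p'$ with $p\le j$, and (10) reads

$$
A_{j,j'}^{\mathrm T}\lambda_j^k=e_{j'}^k-\nabla f_{j'}(x_{j'}^k)-\sum_{p<j}A_{p,j'}^{\mathrm T}\lambda_p^k. \tag{11}
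$$

By A(2), $b_j$ and every $\Delta\lambda_j^k$ lie in the range of $A_{j,j'}$. The singular value decomposition gives

$$
\sigma_j\|w\|\le\|A_{j,j'}^{\mathrm T}w\|\qquad(w\in\operatorname{range}A_{j,j'}). \tag{12}
$$

Next, we claim that

$$
\mathcal L_{t-1}-\mathcal L_t\ge P_t-D_t\qquad(t\ge2). \tag{13}
$$

Let $\Phi$ be the objective of the subproblem for $x_i^t$. The update of block $i$ lowers $\mathcal L$ by

$$\Phi(x_i^{t-1})-\Phi(x_i^t)+\tfrac12\|\Delta x_i^t\|_{Q_i^t}^2 .$$

For $i\le n-m$, use $\Phi(x_i^{t-1})\ge\Phi(x_i^t)$. For $i=j'$, let $\mu=\beta_j\sigma_j^2+q_i^--L_i$. Then $\Phi-\frac\mu2\|\cdot\|^2$ is convex and $\nabla\Phi(x_i^t)=0$, so $\Phi(x_i^{t-1})-\Phi(x_i^t)\ge\frac\mu2\|\Delta x_i^t\|^2$. In both cases $\mathcal L$ drops by at least $h_i\|\Delta x_i^t\|^2$. The multiplier update raises it by exactly $D_t$, which proves (13).

**A window of iterations.** Fix $1\le k\le K$ and define $u,v\in\mathbb R^m$ by

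$$u_j^2=\sum_{t=k+1}^K\|\Delta\lambda_j^t\|^2,\qquad v_j^2=\sum_{t=k}^K\|\Delta x_{j'}^t\|^2,\qquad u,v\ge0 .$$

Subtracting (11) at $t-1$ from (11) at $t$ and using (12), we get

$$\sigma_j\|\Delta\lambda_j^t\|\le\|e_{j'}^t\|+\|e_{j'}^{t-1}\|+L_{j'}\|\Delta x_{j'}^t\|+\sum_{p<j}\|A_{p,j'}\|\,\|\Delta\lambda_p^t\| .$$

Take $\ell^2$ norms over $t=k+1,\dots,K$. Each of the first two terms on the right has norm at most $q_{j'}v_j+\sum_{p<j}\|W_{j',p'}\|v_p$. The triangle inequality therefore gives $Su\le Ev$. Since $S^{-1}$ is entrywise nonnegative, $u\le Gv$, and (7) yields

$$
\mathsf D:=\sum_{t=k+1}^KD_t\ \le\ \rho\,\mathsf P,\qquad\text{where }\ \mathsf P:=\sum_{t=k}^KP_t. \tag{14}
$$

Finally, sum (13) over $t=k+1,\dots,K$ and add $s_k^2=P_k+D_k$:

$$\mathcal L_k-\mathcal L_K+s_k^2\ \ge\ \mathsf P-\mathsf D+D_k\ \ge\ 2a\mathsf P+D_k\ \ge\ a(\mathsf P+\mathsf D+D_k)=a\sum_{t=k}^Ks_t^2 .\qquad∎$$

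**Remark 1.** Inequality (7) is used only to obtain (14). Suppose that some other nonnegative constants $\theta_{\nu,i}$ satisfy (5) and the one-step estimate (26) of [DSH], namely $D_t\le\sum_{i>n-m}(\theta_{0,i}\|\Delta x_i^{t-1}\|^2+\theta_{1,i}\|\Delta x_i^t\|^2)$. Summing over $t$ gives (14) with $\rho=1/r$. Theorems 1–3 therefore hold for those constants too.

### A.3. Proof of Theorem 1

By A(1), every $f_i$ is bounded below. After adding constants, we may assume $f_i\ge0$. From (2) and the multiplier update,

$$
\mathcal L_k\ \ge\ f(x^k)+\langle\lambda^k,\beta^{-1}\Delta\lambda^k\rangle\ \ge\ \tfrac12\|\lambda^k\|_{\beta^{-1}}^2-\tfrac12\|\lambda^{k-1}\|_{\beta^{-1}}^2 . \tag{15}
$$

A nonnegative sequence cannot drop by more than $1$ at all but finitely many steps. Hence $\mathcal L_K\ge-1$ for infinitely many $K$. Now (8) with $k=1$ gives $\sum_ts_t^2<\infty$, and also $\mathcal L_K\le\mathcal L_1+s_1^2$ for all $K$. In particular $e^k\to0$, $\Delta\lambda^k\to0$ and $Ax^k\to b$.

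For $i>n-m$ and $\alpha=1/(1+L_i)$, the Lipschitz gradient gives

$$0\le f_i\big(w-\alpha\nabla f_i(w)\big)\le f_i(w)-\tfrac\alpha2\|\nabla f_i(w)\|^2 .$$

Thus $\|\nabla f_i(x_i^k)\|\le C\sqrt{f(x^k)}$. Apply (12) to $\lambda_j^k-\lambda_j^0$ and use (11), for $j=1,\dots,m$ in turn. This gives the first bound below, and the first inequality of (15) gives the second:

$$\|\lambda^k\|\le C\Big(1+\sqrt{f(x^k)}\Big),\qquad f(x^k)\le C\big(1+\|\lambda^k\|\big).$$

Together they bound $f(x^k)$ and $\lambda^k$. Coercivity then bounds $x_1^k,\dots,x_{n-m}^k$. Since $Ax^k$ is bounded and the pivots are injective, rows $m,m-1,\dots,1$ bound the remaining blocks one at a time. ∎

### A.4. Proof of Theorem 2

The statements about the set $\Pi$ hold for any bounded sequence. Let $z^k\to z^*$ along a subsequence. The point $x_i^k$ minimizes $f_i+\phi_i^k$, where $\phi_i^k$ is a quadratic whose coefficients are bounded in $k$. Along the subsequence, therefore,

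$$f_i(x_i^k)\le f_i(x_i^*)+\phi_i^k(x_i^*)-\phi_i^k(x_i^k)=f_i(x_i^*)+o(1).$$

With lower semicontinuity, this gives $f_i(x_i^k)\to f_i(x_i^*)$, and the limit is finite by Theorem 1. Hence $\mathcal L_k\to\mathcal L(z^*)$ along the subsequence. Passing to the limit in (10) and using $Ax^k\to b$ gives (9).

Let $K\to\infty$ along the subsequence in (8):

$$
a\sum_{t\ge k}s_t^2\le\mathcal L_k-\mathcal L(z^*)+s_k^2\qquad(k\ge1). \tag{16}
$$

So $\liminf_k\mathcal L_k\ge\mathcal L(z^*)$. Inequality (8) also gives $\limsup_K\mathcal L_K\le\mathcal L_k+s_k^2$, and the right side tends to $\mathcal L(z^*)$ along the subsequence. Thus the whole sequence $\mathcal L_k$ tends to $\mathcal L(z^*)$. ∎

### A.5. Proof of Theorem 3

At $\tilde x=x$, the extra term in $\mathcal R$ vanishes together with its gradient. Moreover, $\operatorname{dist}((x,\lambda,x),\Gamma)\le\sqrt2\operatorname{dist}((x,\lambda),\Pi)$. So the KL property of $\mathcal R$ on $\Gamma$ implies that of $\mathcal L$ on $\Pi$, and we assume the latter. Fix $z^*\in\Pi$ and the corresponding $\varepsilon,\eta,\psi$.

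By (10), $(e^k+A^{\mathrm T}\Delta\lambda^k,\ \beta^{-1}\Delta\lambda^k)\in\partial\mathcal L(z^k)$. Hence $\operatorname{dist}(0,\partial\mathcal L(z^k))\le C_0s_k$ for a fixed $C_0>0$. Put

$$T_k=\frac a2\sum_{t\ge k}s_t^2,\qquad\varphi(T)=2\sqrt T+C_0\psi(T).$$

If some $T_k$ is zero, the iterates are eventually constant and we are done. Otherwise, Theorems 1 and 2 show that for all large $k$ we have $0<T_k<\eta$, $\mathcal L_k-\mathcal L(z^*)<\eta$ and $\operatorname{dist}(z^k,\Pi)<\varepsilon$. For such $k$, (16) leaves two possibilities.

- If $T_k\le s_k^2$, then $s_k/\sqrt{T_k}\ge1$.
- If $T_k\le\mathcal L_k-\mathcal L(z^*)$, then $C_0s_k\psi'(T_k)\ge1$, by the KL inequality and because $\psi'$ is nonincreasing.

In either case $s_k\varphi'(T_k)\ge1$. Since $\varphi$ is concave,

$$\frac a2s_k\ \le\ \frac a2s_k^2\,\varphi'(T_k)\ =\ \varphi'(T_k)(T_k-T_{k+1})\ \le\ \varphi(T_k)-\varphi(T_{k+1}).$$

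The right side telescopes and $\varphi\ge0$, so $\sum_ks_k<\infty$. Thus $\{z^k\}$ has finite length and converges. Its limit satisfies (9) by Theorem 2. ∎
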